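# On the Sample Complexity of Detecting Bias in Directed Information Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Common estimators of the directed information from $Y$ to $X$ given $Z$ assume that the three processes are jointly Markov of order $d$, and that $X$ remains conditionally Markov of order $d$ once $Y$ is removed. Schamberg and Coleman showed that the second assumption is restrictive and bounded the bias incurred when it fails. We ask how long the processes must be observed in order to tell zero bias from a bias of at least $\varepsilon$. We consider stationary processes of fixed order $d$ and bounded mixing time in which $(X,Z)$ takes at most $a$ values. We also require the conditional probabilities of the last $d$ symbols of $Y$, given those of $(X,Z)$, to be bounded away from zero. When $\varepsilon$ tends to zero more slowly than any power of $a$, we show that $a^{d+2/3+o(1)}$ samples are necessary and sufficient. The lower bound holds for binary $X$ and $Y$, where the estimator itself needs only $a^{d+o(1)}$ samples. For estimators with a longer fixed window $\ell\ge 2d$, the exponent lies between $d+\frac67-\frac{d}{7(\ell-d)}$ and $d+\frac67$.

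## I. Introduction

Directed information (DI) [1], [2] measures how much the past of one process helps to predict another. In applications it has to be estimated from a single recording. Widely used estimators [3], [4] do this under two assumptions: (i) the processes are jointly Markov of order $d$, and (ii) the recipient $X$ is still Markov of order $d$, given the side information $Z$, when the influencer $Y$ is removed. When only (i) holds, the plug-in estimator converges to a truncated DI, which is an upper bound on the DI rate [4].

Schamberg and Coleman [5] studied when (ii) can be expected to hold. They gave graphical conditions for $X$ to be conditionally Markov of order at most $2d$, and showed for $d=1$ that the parameters for which such a property holds without a graphical reason have measure zero. They also enclosed the DI rate between a partial and a truncated DI, so that the bias can be bounded from data (see also the survey [6, Sec. 3.1.2]). This raises the question of how far such a diagnostic can be improved. Any valid data-driven bound that becomes small when (ii) holds is a test of (ii), and so it needs at least as much data as the best test.

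Two lines of work bear on this question. When the transition probabilities are known, the Markov property of a function of a Markov chain is a question of lumpability, for which there are algebraic and entropic criteria [7]–[9]. When only samples are available, the closest results are those of Canonne, Diakonikolas, Kane, and Stewart [10] and of Seyfried, Sen, and Tomamichel [11] on testing conditional independence. The bias is a conditional mutual information, but one of its arguments is an infinite past. If $(X,Z)$ takes $a$ values, applying these tests to $k$ symbols of that past costs $a^{\Omega(k)}$ samples, and $k$ must grow as the tolerance shrinks. Alternatively, one can learn the whole transition law, which has on the order of $a^{d+1}$ parameters. We know of no earlier work that determines the sample complexity of testing (ii) under (i).

We determine its exponent for processes with bounded mixing time whose influencer has conditional probabilities bounded away from zero (Definition 1). For tolerances $\varepsilon\to0$ with $\varepsilon=a^{-o(1)}$, the answer is $a^{d+2/3+o(1)}$. Checking the assumption is therefore polynomially cheaper than learning the model. For a binary recipient, it is polynomially more expensive than running the estimator. Checking a window of length $2d$ is strictly harder, with exponent at least $d+5/7$, and the exponent tends to $d+6/7$ as the window grows.

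The fractions $2/3$ and $6/7$ are familiar from closeness testing [12], [13] and conditional independence testing [10]. From those works we borrow polynomial statistics, moment matching, and the masking of rare outcomes by frequent ones. A direct application of those rates to $a^{d+1}$ outcomes would give the smaller exponents $\frac23(d+1)$ and $\frac67(d+1)$. Our lower bound is larger because it makes the bias depend on the existence of a long path of transitions. We hide this path using the information percolation method [14], [15]. For the upper bound, we express zero bias through constraints on single transitions, and estimate the violation of all candidate constraints at once by a cut-norm argument of the kind used in [16].

## II. Preliminaries

### A. Notation

The processes $X$, $Y$, and $Z$ have finite alphabets $\mathcal X,\mathcal Y,\mathcal Z$. They are jointly stationary and jointly Markov of order $d$ ($d$-Markov). We write $X_i^j=(X_i,\dots,X_j)$ and $X^n=X_1^n$, and we set
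$$W_i=(X_i,Z_i),\qquad V_i=W_{i-d+1}^i,\qquad U_i=Y_{i-d+1}^i .$$
Thus $(V_i,U_i)$ is a Markov chain.

A word of length $d$ is a *context*. A word $e$ of length $d+1$ is an *edge* from its first $d$ letters $e^-$ to its last $d$ letters $e^+$. Logarithms are natural, and $\mathbf 1$ is a column of ones. The letter $C$ denotes positive constants that may change from line to line. They depend only on the parameters $d,\ell,r,\kappa$ introduced below.

### B. Directed Information and Its Bias

The causally conditional DI rate and its truncation to a window $\ell\ge d$ are
$$\bar I=I(X_1;Y_{-\infty}^1\mid W_{-\infty}^0),\qquad \bar I_T^{(\ell)}=I(X_1;Y_{1-\ell}^1\mid W_{1-\ell}^0).$$
By joint Markovicity, the bias $B_\ell=\bar I_T^{(\ell)}-\bar I$ is
$$B_\ell=H(X_1\mid W_{1-\ell}^0)-H(X_1\mid W_{-\infty}^0).\tag{1}$$
It is nonincreasing in $\ell$, and it vanishes exactly when $X$ is conditionally $\ell$-Markov given $Z$. Assumption (ii) is the statement $B_d=0$.

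We condition on the strict past of $Z$, as in Theorems 1 and 2 of [5]. The definition of DI in [5] also conditions on $Z_1$. Our lower bound holds under either convention. Our upper bound is proved for (1), and the conventions agree when $Z$ is absent.

We will use a standard consequence of the chain rule (cf. [17]). Since $B_{d+i}\le I(W_{i+1};W_{-\infty}^{-d}\mid W_{1-d}^i)$, summing over $0\le i\le k$ gives
$$(k+1)B_{d+k}\le I(W_1^{k+1};W_{-\infty}^{-d}\mid V_0)\le H(U_0).\tag{2}$$
The last step holds because the past and future are independent given $(V_0,U_0)$.

### C. The Testing Problem

**Definition 1.** For a positive integer $\kappa$, the class $\mathcal P(a,d,\kappa)$ consists of the stationary $d$-Markov processes with $|\mathcal X||\mathcal Z|\le a$ that satisfy:

- **(R1)** $P(U_0=u\mid V_0=v)\ge1/\kappa$ for every $u\in\mathcal Y^d$ and every $v$ of positive probability.
- **(R2)** Given any value of $(V_0,U_0)$ of positive probability, the law of $(V_\kappa,U_\kappa)$ is within total variation $1/4$ of the stationary law.

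Note that (R1) implies $|\mathcal Y|^d\le\kappa$. No lower bound is placed on the probabilities of contexts or transitions of $W$.

**Definition 2.** The sample complexity $n_\ell^*(a,\varepsilon)$ is the least $n$ with the following property. For every choice of alphabets there is a test, possibly randomized, based on $(X^n,Y^n,Z^n)$ which, for every process in $\mathcal P(a,d,\kappa)$ on those alphabets, accepts with probability at least $2/3$ if $B_\ell=0$ and rejects with probability at least $2/3$ if $B_\ell\ge\varepsilon$.

### D. Information Percolation

The following is a special case of the channel comparison in [14, Sec. 4]. We include its short proof.

**Lemma 1.** *Let $S$ and finitely many variables $O_e$ be jointly distributed bits. Pass each $O_e$ independently through a discrete channel with output laws $Q_0,Q_1$ to obtain $N_e$. Let $\tilde O_e$ independently reveal $O_e$ with probability $\tau$ and erase it otherwise. If $\chi^2(Q_1\|Q_0)\le\tau$, then $I(S;(N_e)_e)\le I(S;(\tilde O_e)_e)$.*

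*Proof.* For a single input with $P(O=1)=t$, the second derivative of $\tau H(O)-I(O;N)$ in $t$ is
$$-\frac{\tau}{t(1-t)}+\sum_z\frac{(Q_1(z)-Q_0(z))^2}{tQ_1(z)+(1-t)Q_0(z)}\le-\frac{\tau}{t(1-t)}+\frac{\tau}{1-t}\le0 .$$
Jensen's inequality then gives $I(S;N)\le\tau I(S;O)=I(S;\tilde O)$. Applying this conditionally on the other outputs, we may replace the channels by erasure channels one at a time. ∎

## III. Processes Whose Bias Is Hard to Detect

### A. Construction

We construct a random process that depends on a sign $s\in\{-1,+1\}$. The sign will determine whether the bias vanishes.

Fix an integer $r\ge d$ and $q\in\{2,4\}$, and let $b\to\infty$ through multiples of $2(r+1)$. Define $\tau,\rho,\lambda$ by
$$\tau=\frac{b^{-1-d/r}}{400},\qquad 40\rho^{2q-1}=\tau,\qquad\lambda=b\rho .\tag{3}$$
Then $\rho\to0$ and $\lambda\ge b^{1/3}/C$.

In this section, contexts and edges are words over $[b]=\{1,\dots,b\}$. Split $[b]$ into equal *layers* numbered $0,\dots,r$, and assign each context the layer of its last letter. Fix a function $\iota:[b]\to\{-1,+1\}$ that takes each value equally often. An edge is *forward* if it raises the layer by one. It is an *entry* edge if it ends in layer $0$.

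The parameters of the process are drawn in three steps.

1. Give each context a sign $\sigma(v)$. It equals $+1$ in layer $0$ and $s$ in layer $r$, and the remaining signs are independent and uniform. A forward edge is *matched* if $\sigma(e^-)=\sigma(e^+)$.
2. Independently, make each edge *heavy*, with weight $h_e=1$, with probability $\rho$. Otherwise it is *light*, with weight $h_e=\rho$.
3. Give each edge a triple $(\alpha_e,\beta_e,\gamma_e)$. An entry edge with first letter $g$ gets $(0,\iota(g)/4,0)$. A light forward edge gets an independent draw from $\Lambda_1$ if it is matched, and from $\Lambda_0$ otherwise. All other edges get $(0,0,0)$.

The laws $\Lambda_0,\Lambda_1$ are given below. Here $\zeta,\zeta'$ are uniform signs, $R$ is uniform on $\{0,1/\sqrt8\}$, and the three are independent.

| | $\Lambda_0$ | $\Lambda_1$ |
|---|---|---|
| $q=2$ | $(0,0,0)$ | $(0,0,\zeta/16)$ |
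| $q=4$ | $(\zeta/4,\ \zeta'/4,\ \zeta\zeta'/16)$ | $(R\zeta,\ R\zeta',\ \zeta\zeta'/16)$ |

The two laws have the same moments of total degree less than $q$. This is clear for $q=2$. For $q=4$, the only nonconstant monomials of degree at most three with nonzero mean are $\alpha^2,\beta^2,\gamma^2$, and $\alpha\beta\gamma$. Their means agree because $ER^2=1/16$.

Call an edge *open* if it is light, forward, and matched, and *closed* otherwise. Then
$$|\gamma_e-\alpha_e\beta_e|=\tfrac1{16}\ \text{ on open edges},\qquad\gamma_e=\alpha_e\beta_e\ \text{ on closed edges}.\tag{4}$$
Since $|\alpha_e|+|\beta_e|+|\gamma_e|<4/5$, the formula
$$\theta_e(\xi,\xi')=\tfrac14(1+\alpha_e\xi+\beta_e\xi'+\gamma_e\xi\xi')$$
defines a law on pairs of signs with all probabilities in $[1/20,1/2]$.

We now define the process for given parameters. Let $G$ be the stationary $d$-Markov process on $[b]$ that leaves each context along an edge chosen with probability proportional to its weight. Write $e_i=G_{i-d}^i$. Given $G$, draw independent pairs $(\xi_i,\xi_i')\sim\theta_{e_i}$. Let $(\eta_i)$ be an independent sequence of i.i.d. uniform signs, and set
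$$Y_i=\eta_i,\qquad Z_i=(G_i,J_i,J_i'),\qquad J_i=\xi_i\eta_{i-1},\qquad J_i'=\xi_i'\eta_i .$$
Given all of these, the $X_i$ are independent signs. The mean of $X_i$ is $\eta_{i-1}/2$ if $G_{i-1}$ is in layer $r$, and $0$ otherwise. The triple $(X,Y,Z)$ is $d$-Markov, and $|\mathcal X||\mathcal Z|=8b$.

Informally, an entry edge reveals something about the current $\eta_i$. Open edges pass this information forward, and it helps to predict $X$ if it reaches layer $r$.

### B. The Bias of the Construction

**Theorem 1.** *There are constants $\kappa_0=\kappa_0(d)$ and $\varepsilon_r=\varepsilon_r(d)>0$ such that, with probability $1-o(1)$ over the parameters, the process belongs to $\mathcal P(8b,d,\kappa_0)$ and satisfies the following.*

*(a) If $s=-1$, then $W$ is $d$-Markov when $q=2$, and $(d+r)$-Markov when $q=4$.*

*(b) If $s=+1$, then $B_d\ge B_{d+r}\ge\varepsilon_r$.*

*Proof.* We first verify membership in the class. Let $\mathcal H$ be the event that, at every context, the total incoming and total outgoing weights are both within a factor $1\pm1/\log b$ of their mean $\lambda(2-\rho)$. A Chernoff bound and a union bound give $P(\mathcal H)=1-o(1)$.

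On $\mathcal H$, each letter of $G$ has conditional probability at least $1/(3b)$ given the past. Hence each value of $W_i$ has conditional probability at least $1/(240b)$, and each value of $(W_i,\eta_i)$ at least $1/(480b)$. From any starting state, the state $d+2$ steps later therefore has a law that dominates a multiple of the uniform law, with the multiple depending only on $d$. This gives (R2). Given $G$, each joint value of $\eta_{-d}^1$ and $(X,J,J')_{1-d}^0$ has probability at least $2^{-d-2}80^{-d}$. This gives (R1).

Next let $\mu_i=E[\eta_i\mid W_{-\infty}^i]$. The law of $W_{i+1}$ given its past is determined by $G_{i-d+1}^i$ and $\mu_i$. By Bayes' rule, the law of $(\eta_{i-1},\eta_i)$ given $W_{-\infty}^i$ is proportional to
$$(1+\mu_{i-1}\eta)\Big(1+\tfrac12X_i\eta\,\mathbb 1\{G_{i-1}\text{ is in layer }r\}\Big)T_i(\eta,\eta'),\tag{5}$$
where
$$T_i(\eta,\eta')=1+\alpha_{e_i}J_i\eta+\beta_{e_i}J_i'\eta'+\gamma_{e_i}J_iJ_i'\eta\eta' .$$
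If $e_i$ is closed, then $T_i$ factorizes by (4), and so
$$\mu_i=\beta_{e_i}J_i'.\tag{6}$$

Suppose that $s=-1$. A run of $r$ open edges would lead from layer $0$ to layer $r$ without changing $\sigma$, which is impossible. So one of $e_{i-r+1},\dots,e_i$ is closed. By (5) and (6), $\mu_i$ is then a function of $W_{i-r-d+1}^i$, and $W$ is $(d+r)$-Markov.

If also $q=2$, we claim that $\mu_i=0$ whenever $G_i$ is in layer $r$. The most recent closed edge is followed by fewer than $r$ forward edges, so it is not an entry edge. It therefore has $\beta=0$ and resets $\mu$ to zero. Along each subsequent open edge, (5) gives $\mu_t=\gamma_{e_t}J_tJ_t'\mu_{t-1}$, which proves the claim. Since every $\alpha_e$ is zero, the probability of a value $(x,j,j')$ of $(X_{i+1},J_{i+1},J_{i+1}')$ given $W_{-\infty}^i$ and $G_{i+1}$ is
$$\tfrac18\Big(1+\tfrac12x\mu_i\,\mathbb 1\{G_i\text{ is in layer }r\}\Big)=\tfrac18 .$$
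Thus $W$ is $d$-Markov, and (a) is proved.

Now suppose that $s=+1$. Let $\mathcal A\subset[b]^{d+r}$ be the set of words whose $r$ edges are all open. The fraction $|\mathcal A|/b^{d+r}$ has mean
$$(r+1)^{-(r+1)}\,2^{-(r-1)}(1-\rho)^r .$$
Two words with no letter in common belong to $\mathcal A$ independently, so the variance of this fraction is at most $(d+r)^2/b$. Hence $|\mathcal A|\ge b^{d+r}/C$ with probability $1-o(1)$.

Fix a value $w$ of $W_{1-d}^r$ whose $G$-component is in $\mathcal A$. Then $e_0$ is an entry edge, and (6) gives $\mu_0=\iota(G_{-d})J_0'/4$. The letter $G_{-d}$ is outside the window $w$. The two values of $\iota(G_{-d})$ give values of $\mu_0$ that differ by $1/2$.

At each of the next $r$ steps, the posterior vector of $\eta$ is multiplied by $T_i$ and divided by a normalizer of at most $4$. By (4), $|\det T_i|=4|\gamma_{e_i}-\alpha_{e_i}\beta_{e_i}|=1/4$. The determinant of two posterior vectors is half the difference of their means, so this difference shrinks by a factor of at most $64$ per step. The two resulting values of $E[X_{r+1}\mid W_{-\infty}^r]=\mu_r/2$ thus differ by at least $64^{-r}/4$.

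On $\mathcal H$, each value of $\iota(G_{-d})$ occurs together with $w$ with probability at least $\frac16(240b)^{-(d+r)}$. Pinsker's inequality now gives
$$B_{d+r}\ge\tfrac12E\Big[\big(E[X_{r+1}\mid W_{-\infty}^r]-E[X_{r+1}\mid W_{1-d}^r]\big)^2\Big]\ge\frac{|\mathcal A|}{Cb^{d+r}} .$$
The right side is bounded below by a positive constant, which proves (b). ∎

### C. The Lower Bound

**Theorem 2.** *Let $r\ge d$, $\kappa\ge\kappa_0(d)$, and $0<\varepsilon\le\varepsilon_r$. For all $a$ larger than a constant depending on $d$ and $r$,*
$$n_d^*(a,\varepsilon)\ge\frac1C\,a^{\,d+\frac23-\frac d{3r}},\qquad n_{d+r}^*(a,\varepsilon)\ge\frac1C\,a^{\,d+\frac67-\frac d{7r}} .$$
*Both bounds hold even if $X$ is known to be binary and $Y$ is known to be an i.i.d. sequence of uniform bits.*

*Proof.* Let $b$ be the largest multiple of $2(r+1)$ with $8b\le a$, and let $s$ be uniform. We use $q=2$ for the first bound and $q=4$ for the second. By (3), it suffices to rule out a test with
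$$n=\lfloor b^d\lambda/100\rfloor$$
samples. Consider an auxiliary experiment in which, given the parameters, we observe independent counts
$$N_e(\xi,\xi')\sim\operatorname{Poisson}\big(h_e\theta_e(\xi,\xi')\big).$$
We show that these counts say little about $s$, and that a recording of length $n$ can be simulated from them.

*A single edge.* Given $\sigma$, the vectors $N_e$ are independent. If $e$ is not forward, the law of $N_e$ does not depend on $\sigma$. If $e$ is forward, call this law $Q_1$ when $e$ is matched and $Q_0$ otherwise.

Let $z$ be a vector of four counts with total $k$, and let $z!$ be the product of their factorials. The heavy case alone gives $Q_0(z)\ge\rho\,4^{-k}/(3\,z!)$. The heavy case cancels in the difference, leaving
$$Q_1(z)-Q_0(z)=(1-\rho)\exp(-\rho)\frac{\rho^k}{z!}\big(E_{\Lambda_1}\theta^z-E_{\Lambda_0}\theta^z\big).$$
The monomial $\theta^z$ is a polynomial of degree $k$ in $(\alpha,\beta,\gamma)$. The difference therefore vanishes for $k<q$, and its absolute value is always at most $(\rho/2)^k/z!$. Using $\sum_{|z|=k}1/z!=4^k/k!$, we obtain for large $b$
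$$\chi^2(Q_1\|Q_0)\le\frac3\rho\sum_{k\ge q}\frac{(4\rho^2)^k}{k!}\le40\rho^{2q-1}=\tau .$$

*All edges.* By Lemma 1, the counts carry no more information about $s$ than the experiment that reveals, independently with probability $\tau$ for each forward edge, whether that edge is matched.

Suppose that the revealed edges, with directions ignored, do not connect layer $0$ to layer $r$. Flip $s$ together with the signs in all components that meet layer $r$. This preserves both the prior and the revealed values, so nothing is learned about $s$.

A connecting path has at least $r$ edges, and each context meets at most $2b$ edges. The probability of a connection is thus at most
$$\sum_{k\ge r}b^d(2b\tau)^k\le2\cdot200^{-r}\le\tfrac1{100}.$$
Hence $I(s;(N_e)_e)\le(\log2)/100$. By Pinsker's inequality, the laws of the counts under the two values of $s$ have total variation distance at most
$$\sqrt{2I(s;(N_e)_e)}<\tfrac18 .\tag{7}$$

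*Simulating a recording.* For each context $v$, list the outcomes $(e,\xi,\xi')$ with $e^-=v$, with their observed multiplicities, in random order. Given the parameters, these lists are initial segments of independent infinite lists of i.i.d. transitions of $(G,\xi,\xi')$. Their lengths are Poisson with means at least $\lambda$, so all lengths are at least $\lambda/2$ with probability $1-o(1)$.

Start at a fixed context and make $L+n$ steps, using the next unread entry of the current context's list each time. Discard the first $L$ steps. Then draw $\eta$ and $X$ and form $Z$ as in the construction. This procedure does not use the unknown parameters.

To choose $L$, let $P$ be the transition matrix on contexts. On $\mathcal H$, the matrix $P^d$ has entries at least $(3b)^{-d}$ and column sums $1+o(1)$. For every probability vector $\nu$, it follows that
$$\|\nu P^d\|_\infty\le(3b)^{-d}+\big(1-\tfrac12\,3^{-d}\big)\|\nu\|_\infty .$$
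We can therefore take $L=O(\log b)$ so that every entry of $P^L$ is at most $3b^{-d}$. By the lower bound on $P^d$, we can also ensure that every row of $P^L$ is within total variation $o(1)$ of the stationary law.

It remains to check that no list runs out. Run the procedure on the infinite lists, and group the times after the first $L$ by their residue modulo $L$. Within a group, the number of visits to a given context is dominated by a binomial variable of mean at most $3b^{-d}\lceil n/L\rceil\le\lambda/(30L)$. It exceeds $\lambda/(4L)$ with probability at most $2^{-\lambda/(4L)}$. By a union bound, with probability $1-o(1)$ every context is visited at most $L+\lambda/4\le\lambda/2$ times.

Uniformly on $\mathcal H$, the simulated recording is thus within total variation $o(1)$ of a stationary one. By Theorem 1, a test as in Definition 2 would accept it with probabilities that differ by at least $1/3-o(1)$ under the two values of $s$. This contradicts (7). ∎

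The proof covers three variations of the setting.

- **No side information.** Regard $W$ as the recipient. Theorem 1(a) already concerns $W$, and the bias in Theorem 1(b) can only increase.
- **No instantaneous dependence.** Take $Y_i=\eta_{i+1}$ if $d\ge2$, or $Y_i=(\eta_i,\eta_{i+1})$ if $d=1$. The triple remains $d$-Markov, and $X_i,Y_i,Z_i$ are independent given the past, as in assumption (A1) of [5]. The law of $W$ is unchanged, and (R1) and (R2) follow as before.
- **Conditioning on $Z_1$.** Either $X_1$ is an independent uniform sign, or $e_1$ leaves layer $r$ and has $\alpha=\gamma=0$. In both cases $X_1$ and $Z_1$ are independent given $W_{1-\ell}^0$, for $d\le\ell\le\infty$. The bias is therefore the same under both conventions.

## IV. Characterization of Processes with Small Bias

The bias involves arbitrarily long words, most of which never appear in a recording. We now show that it is controlled by constraints that involve one edge at a time. From here on, contexts and edges are words over $\mathcal X\times\mathcal Z$. We fix $\ell\ge d$ and put $j=\ell-d$ and $D=|\mathcal Y|^d$.

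### A. Matrix Representation

Let $p_v$, $p_e$, and $p_{v,x}$ be the probabilities of the events $\{V_0=v\}$, $\{W_{1-d}^1=e\}$, and $\{V_0=v,X_1=x\}$. Conditioning on these events in turn, let

- $\nu_v$ be the law of $U_0$, as a row vector;
- $\theta_e$ be the law of $(U_0,U_1)$, as a $D\times D$ matrix;
- $\theta_{v,x}$ be the law of $U_0$, as a column vector.

Events of probability zero are omitted from all sums. Define
$$M_e=\operatorname{diag}(\nu_{e^-})^{-1}\theta_e,\qquad m_{v,x}=\operatorname{diag}(\nu_v)^{-1}\theta_{v,x}.$$
By (R1), their entries lie in $[0,\kappa]$. The matrix $\sum_{e:e^-=v}(p_e/p_v)M_e$ is stochastic.

Suppose that a history of $W$ ends in $v$ and gives the current $U$ the posterior $f$. The next edge is then $e$ with probability $(p_e/p_v)fM_e\mathbf 1$, after which the posterior is $fM_e/(fM_e\mathbf 1)$. The next value of $X$ is $x$ with probability $(p_{v,x}/p_v)fm_{v,x}$.

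For row vectors, write $f\wedge f'=f^{\mathsf T}f'-f'^{\mathsf T}f$. This matrix compares the predictions of two posteriors, since
$$m^{\mathsf T}(f\wedge f')\mathbf 1=(fm)(f'\mathbf 1)-(f'm)(f\mathbf 1).\tag{8}$$

### B. Local Certificates

**Definition 3.** A *label* $c=(\nu,F,\Omega_0,\dots,\Omega_j)$ consists of a probability vector $\nu$ with entries at least $1/\kappa$, a subspace $F\subset\mathbb R^D$ containing $\nu$, and subspaces $\Omega_i$ of $D\times D$ matrices, where $\Omega_0=\operatorname{span}\{f\wedge f':f,f'\in F\}$. A *certificate* $\mathbf c$ assigns a label $c_v$ to every context.

For a linear map $\Phi$ and subspaces $F,F'$ with orthogonal projections $\Pi,\Pi'$, let $\Delta(\Phi;F,F')$ be the squared Frobenius norm of $(I-\Pi')\circ\Phi\circ\Pi$. It vanishes exactly when $\Phi$ maps $F$ into $F'$.

Let $c,c'$ be labels, with the components of $c'$ marked by primes. Write $M$ for $\operatorname{diag}(\nu)^{-1}\theta$ when $\theta$ is a matrix, and $m$ for the same expression when $\theta$ is a column. Define
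$$\begin{aligned}
\phi_0(c;\theta)&=\|\theta-(\theta\mathbf 1)\nu\|_2^2,\\
\phi_1(c,c';\theta)&=\Delta(f\mapsto fM;\ F,F'),\\
\phi_2(c,c';\theta)&=\textstyle\sum_{i=1}^j\Delta(\omega\mapsto M^{\mathsf T}\omega M;\ \Omega_{i-1},\Omega_i'),\\
\phi_3(c;\theta)&=\Delta(\omega\mapsto m^{\mathsf T}\omega\mathbf 1;\ \Omega_j,\{0\}).
\end{aligned}$$
These are nonnegative homogeneous polynomials in $\theta$. The polynomial $\phi_2$ has degree four and is absent when $\ell=d$. The others have degree two. This difference accounts for the two exponents in our results.

The *cost* of a certificate is
$$\operatorname{cost}(\mathbf c)=\sum_vp_v\,\phi_0(c_v;\nu_v)+\sum_ep_e\,(\phi_1+\phi_2)(c_{e^-},c_{e^+};\theta_e)+\sum_{v,x}p_{v,x}\,\phi_3(c_v;\theta_{v,x}).\tag{9}$$

Part (a) of the next theorem is a form of the classical invariant subspace and rank criteria [7], [8]. Part (b) is a robust converse whose constant does not depend on $a$.

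**Theorem 3.** *Let the process belong to $\mathcal P(a,d,\kappa)$.*

*(a) If $B_\ell=0$, then some certificate has cost zero.*

*(b) If some certificate has cost at most $\delta\in(0,1]$, then $B_\ell\le C\delta^{1/6}$.*

*Proof.* For (a), label each context $v$ of positive probability as follows. Take $\nu=\nu_v$, and let $F$ be the span of the posteriors given all finite histories ending in $v$. Let $\Omega_i$ be the span of the matrices
$$(fM_{e_1}\cdots M_{e_i})\wedge(f'M_{e_1}\cdots M_{e_i}),$$
where $e_1,\dots,e_i$ is a path ending at $v$ and $f,f'$ are posteriors at its starting context. The terms $\phi_0,\phi_1,\phi_2$ vanish by construction.

For $i=j$, either one factor above is zero, or the factors are multiples of posteriors given two histories with the same last $\ell$ letters. Since $B_\ell=0$, these histories give the same prediction of $X$. By (8), $\phi_3$ vanishes as well.

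For (b), write $c_v=(\tilde\nu_v,F_v,\Omega_{0,v},\dots,\Omega_{j,v})$, and measure norms and distances in the entrywise $\ell_1$ norm. Set
$$\epsilon_e=\sqrt{\phi_0}+\sqrt{\phi_1+\phi_2},\qquad\epsilon_{v,x}=\sqrt{\phi_0}+\sqrt{\phi_3},$$
with arguments as in (9) and with $\phi_0$ evaluated at $e^-$ and $v$, respectively. By Jensen's inequality, $\sum p_e\epsilon_e$ and $\sum p_{v,x}\epsilon_{v,x}$ are at most $2\sqrt\delta$.

Replacing $\tilde\nu_v$ by $\nu_v$ changes $M$ and $m$ by at most $C\sqrt{\phi_0}$. Therefore
$$\begin{aligned}
\operatorname{dist}(fM_e,F_{e^+})&\le C\epsilon_e\|f\|&&\text{for }f\in F_{e^-},\\
\operatorname{dist}(M_e^{\mathsf T}\omega M_e,\Omega_{i,e^+})&\le C\epsilon_e\|\omega\|&&\text{for }\omega\in\Omega_{i-1,e^-},\\
|m_{v,x}^{\mathsf T}\omega\mathbf 1|&\le C\epsilon_{v,x}\|\omega\|&&\text{for }\omega\in\Omega_{j,v}.
\end{aligned}\tag{10}$$

We first show that posteriors stay close to the spaces $F_v$. Let $f_k$ be the posterior of $U_k$ given $W_{1-d}^k$, and let $R_k=E\operatorname{dist}(f_k,F_{V_k})$. Since $\tilde\nu_v\in F_v$, we have $R_0\le C\sqrt\delta$.

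Condition on a history with $V_k=v$, and let $\hat f$ be a point of $F_v$ nearest to $f_k$. Then $\|\hat f\|\le2$. Distance to a subspace is homogeneous, so the conditional mean of $\operatorname{dist}(f_{k+1},F_{V_{k+1}})$ is
$$\begin{aligned}
\sum_{e:e^-=v}\frac{p_e}{p_v}\operatorname{dist}(f_kM_e,F_{e^+})
&\le\sum_{e:e^-=v}\frac{p_e}{p_v}\Big(\|(f_k-\hat f)M_e\|+C\epsilon_e\Big)\\
&\le\|f_k-\hat f\|+C\sum_{e:e^-=v}\frac{p_e}{p_v}\epsilon_e .
\end{aligned}$$
The first step uses (10). The second uses that the nonnegative matrices $(p_e/p_v)M_e$ sum to a stochastic matrix. Averaging gives $R_{k+1}\le R_k+C\sqrt\delta$, and hence
$$R_k\le C(k+1)\sqrt\delta .\tag{11}$$

We next compare long and short histories. Extend $W_{1-d}^k$ by edges $e_1,\dots,e_j$ drawn from the auxiliary chain that leaves $v$ along $e$ with probability $p_e/p_v$. Write $\tilde E$ for expectation in this experiment. The auxiliary chain preserves $(p_v)$, so each added edge has law $(p_e)$. For $0\le i\le j$, let $v_i$ be the context reached after $i$ edges, and put
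$$g_i=f_kM_{e_1}\cdots M_{e_i},\qquad g_i'=\nu_{v_0}M_{e_1}\cdots M_{e_i},\qquad t_i=\operatorname{dist}(g_i\wedge g_i',\Omega_{i,v_i}).$$
The vectors $g_i,g_i'$ have norm at most $C$.

By (11) and the definition of $\Omega_0$, we have $\tilde Et_0\le C(k+1)\sqrt\delta$. The second line of (10) gives $t_i\le C(t_{i-1}+\epsilon_{e_i})$. Abbreviate $g=g_j$, $g'=g_j'$, and $v=v_j$, and define
$$\Gamma=\sum_x\frac{p_{v,x}}{p_v}\,\big|m_{v,x}^{\mathsf T}(g\wedge g')\mathbf 1\big| .$$
The third line of (10) now gives
$$\tilde E\,\Gamma\le C(k+1)\sqrt\delta .\tag{12}$$

Finally, we convert (12) into a bound on the bias. The true law of the extended history has density $g\mathbf 1$ with respect to the auxiliary law. When $g\mathbf 1>0$, let $Q$ be the true law of the next $X$ given the whole extended history, and let $Q'$ be its law given the last $\ell$ letters. The corresponding posteriors are $g/(g\mathbf 1)$ and $g'/(g'\mathbf 1)$. By (R1), $f_k\le\kappa\nu_{v_0}$ entrywise, so $g\le\kappa g'$. Together with (8), this gives
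$$\|Q-Q'\|=\frac{\Gamma}{(g\mathbf 1)(g'\mathbf 1)},\qquad Q(x)\le\kappa\,\frac{g'\mathbf 1}{g\mathbf 1}\,Q'(x).$$
For $y\ge y'>0$ we have $y\log(y/y')\le(y-y')\sqrt{y/y'}$. Dropping the negative terms of the relative entropy and using $\|Q-Q'\|\le2$, we get
$$(g\mathbf 1)\,D_{\rm KL}(Q\|Q')\le\|Q-Q'\|\sqrt{\kappa(g\mathbf 1)(g'\mathbf 1)}\le\sqrt{2\kappa\Gamma}.$$
The extended history has $\ell+k$ letters, so the $\tilde E$-expectation of the left side is $B_\ell-B_{\ell+k}$. By (12), Jensen's inequality, and (2),
$$B_\ell\le C\sqrt{k+1}\;\delta^{1/4}+\frac{\log\kappa}{k+1}.$$
Choosing $k+1=\lceil\delta^{-1/6}\rceil$ completes the proof. ∎

## V. Detecting Estimation Bias

### A. The Upper Bound

Theorem 3 reduces our problem to deciding whether a certificate of cost zero exists. A certificate has only $O(a^d)$ parameters, which allows us to search over all of them without learning the transition law.

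**Theorem 4.** *Fix $d$, $\kappa$, and $\ell\ge d$. For $a\ge2$ and $0<\varepsilon\le1/2$,*
$$n_\ell^*(a,\varepsilon)\le C\varepsilon^{-12}\log(a/\varepsilon)\times\begin{cases}a^{d+2/3},&\ell=d,\\ a^{d+6/7},&\ell>d.\end{cases}$$

*Proof.* Let $q=2$ if $\ell=d$ and $q=4$ otherwise, and put $A=a^d$. By Theorem 3, we can choose $\delta=\varepsilon^6/C$ so that $B_\ell\ge\varepsilon$ forces every certificate to have cost greater than $\delta$.

Suppose first that we have a Poisson number, with mean $N$, of independent copies of $(W_{1-d}^1,Y_{1-d}^1)$. Regard (9) as four sums, one for each $\phi_i$. Each sum runs over at most $Aa$ *cells*, namely contexts, edges, or pairs $(v,x)$. The cells of one sum are entries of an array with at most $A$ rows and $A$ columns. An edge occupies row $e^-$ and column $e^+$, a pair occupies row $v$ and column $x$, and contexts occupy a single column. Within each sum, the outcome counts are independent Poisson variables.

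Expanding the Frobenius norms, we can write each $\phi_i$ as a sum of at most $C$ terms
$$u(c)\,u'(c')\,\theta^z,\qquad|u|,|u'|\le C,\tag{13}$$
where $\theta^z$ is a monomial of degree $h=\deg\phi_i\le q$. For $\phi_0$ and $\phi_3$ we take $u'=1$.

*Estimating a monomial.* Consider a cell with probability $p$ and conditional law $\theta$ that contains $K$ samples. Fix a sequence of $h$ outcomes whose probability is $\theta^z$. If $K\ge h$, let $\hat\theta^z$ be the fraction of ordered $h$-tuples of distinct samples that match this sequence, and set $T=K\hat\theta^z$. Otherwise set $T=0$. Then $ET=\psi_h(Np)\theta^z$, where
$$\psi_h(t)=t\,P(\operatorname{Poisson}(t)\ge h-1)\ge\frac1C\,t\min(1,t)^{q-1}.\tag{14}$$

Adding one sample changes $T$ by at most $h$. This is immediate if $K<h$. If $K\ge h$, the change is $hy-(h-1)\hat\theta^z$, where $y\in[0,1]$ is the fraction of matches among tuples that use the new sample.

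The Poisson Poincaré inequality [18, Ch. 18] bounds the variance of a function of independent Poisson counts by the sum, over counts, of the mean of the count times the expected squared change when it is incremented. It gives
$$\operatorname{Var}T\le h^2Np .\tag{15}$$

Define $S(\mathbf c)$ by expanding (9) as in (13) and replacing each $p\,\theta^z$ by its statistic $T$. Then $ES(\mathbf c)$ is (9) with each weight $p$ replaced by $\psi_h(Np)$.

*Uniform concentration.* For one term (13), let $\Xi$ be the array of the variables $T-ET$. The contribution of this term to $S(\mathbf c)-ES(\mathbf c)$ is a bilinear form in $\Xi$ with bounded arguments. For every $\mathbf c$, its absolute value is at most $C\|\Xi\|_{\infty\to1}$, where
$$\|\Xi\|_{\infty\to1}=\max_{y,y'\in\{-1,1\}^A}y^{\mathsf T}\Xi y' .$$

The entries of $\Xi$ are independent and centered. By symmetrization, we may multiply them by independent uniform signs at the cost of a factor $2$ in the expected norm. Conditionally on $\Xi$, the norm is then a maximum of $4^A$ sub-Gaussian variables with variance proxy $\|\Xi\|_F^2$. Using (15),
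$$E\|\Xi\|_{\infty\to1}\le2\sqrt{2\log4^A}\;E\|\Xi\|_F\le4h\sqrt{AN}.$$
Summing over terms and applying Markov's inequality, we find a constant $C_1$ such that, with probability at least $9/10$,
$$\sup_{\mathbf c}|S(\mathbf c)-ES(\mathbf c)|\le C_1\sqrt{AN}.\tag{16}$$

*The test.* Accept if and only if $\inf_{\mathbf c}S(\mathbf c)\le C_1\sqrt{AN}$. If $B_\ell=0$, some certificate has $ES(\mathbf c)=0$, so the test accepts on the event (16).

If $B_\ell\ge\varepsilon$, every certificate has cost greater than $\delta$. The $\phi_i$ are bounded, so for a large enough $C$ the cells with $p<\delta/(CAa)$ contribute at most $\delta/2$ to this cost. Applying (14) to the other cells gives, for every $\mathbf c$,
$$\frac{ES(\mathbf c)}{\sqrt{AN}}\ge\frac{\delta}{C}\sqrt{\frac NA}\,\min\Big(1,\frac{N\delta}{Aa}\Big)^{q-1}.$$
The right side exceeds $2C_1$ when
$$N=\Big\lceil C_2\,\delta^{-2}A\,a^{\frac{2q-2}{2q-1}}\Big\rceil$$
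and $C_2$ is large enough. The test then rejects on the event (16).

*A single recording.* By (R2), the chain $(V_i,U_i)$ is within total variation $2^{-t}$ of stationarity after $t\kappa$ steps [19, Ch. 4]. Hence $2N$ blocks spaced $C\log N$ apart have a joint law within $1/100$ of that of independent blocks. A Poisson variable with mean $N$ exceeds $2N$ with probability at most $1/N$. A recording of length $CN\log N$ therefore gives total error below $1/3$. ∎

The infimum in the test can be replaced by a semidefinite program whose size is polynomial in $a$ and $1/\varepsilon$. First restrict the labels to a net of mesh $1/N$, with subspaces represented by their projections. The net has $N^{O(1)}$ points, and rounding a certificate of cost zero to it gives $ES\le C$.

Then optimize over a distribution of labels at each context, together with a coupling of the two endpoint distributions at each edge. For each term (13), require the mean of $u(c)u'(c')$ at $e$ to equal $\langle y_{e^-},y'_{e^+}\rangle$ for some vectors of norm at most $C$. Grothendieck's inequality bounds $\sum_e\Xi_e\langle y_{e^-},y'_{e^+}\rangle$ by $C\|\Xi\|_{\infty\to1}$, as in [16], so (16) persists with a larger constant. Theorem 3(b) also persists. Each inequality in its proof involves the labels at one context or at the two ends of one edge, and so can be averaged.

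### B. The Optimal Exponents

Combining Theorems 2 and 4 gives the result stated in the introduction.

**Corollary 1.** *Fix $d\ge1$ and $\kappa\ge\kappa_0(d)$. Let $a\to\infty$ and $\varepsilon\to0$ with $\varepsilon=a^{-o(1)}$. Then*
$$n_d^*(a,\varepsilon)=a^{d+2/3+o(1)},$$
*and for every fixed $\ell\ge2d$,*
$$\frac1C\,a^{\,d+\frac67-\frac d{7(\ell-d)}}\le n_\ell^*(a,\varepsilon)\le a^{\,d+\frac67+o(1)} .$$

*Proof.* The upper bounds follow from Theorem 4. For each fixed $r\ge d$, we eventually have $\varepsilon\le\varepsilon_r$, so Theorem 2 applies. Take $r$ arbitrarily large for the first statement, and $r=\ell-d$ for the second. ∎

It is useful to compare this with the cost of the estimator itself. When $X$ is binary, $\bar I_T^{(d)}$ is a signed sum of four entropies on alphabets of size $O(a^d)$. Their plug-in estimates from $N$ independent blocks have bias $O(a^d/N)$ and variance $O((\log N)^2/N)$ [20]. A recording of length $a^{d+o(1)}$ thus determines $\bar I_T^{(d)}$ to within $\varepsilon$. In the worst case, deciding whether this number is the DI rate takes $a^{2/3-o(1)}$ times as much data. The same limit applies to any refinement of the bounds in [5] that, with probability at least $2/3$, is valid throughout the class and certifies a bias below $\varepsilon$ whenever (ii) holds.

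We have not determined the exact exponent at a fixed tolerance, or for a fixed window $\ell>d$, and the factor $\varepsilon^{-12}$ has not been optimized. Whether Theorem 4 holds for a bounded influencer alphabet without (R1) also remains open.
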